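# Stripping the Discount Curve over Time—the Price of No Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel ridge discount curve of Filipović, Pelger, and Ye (2023) minimizes pricing error plus roughness separately on each date. When curvature is penalized, consecutive curves generically admit a model-free arbitrage. We determine the worst-case cost of removing it, among estimators that are affine in current prices. Suppose that cash flows, entry dates and pricing weights are known in advance, and that bonds stay in the sample until maturity with non-decreasing weights. We construct an estimator with a single memory variable that has no arbitrage between consecutive dates. While its overnight rate stays below an explicit threshold, its objective is at most **nine** times the running maximum of the unconstrained minimum. This holds for every number of bonds, coupon pattern and horizon, and no smaller constant does. Without memory there is no such constant, whatever the kernel.

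**Keywords:** yield curve estimation, dynamic arbitrage, kernel ridge regression, consistency problem, competitive analysis

**JEL classification:** C14, E43, G12

## 1 Introduction

Estimated discount curves are used as time series. Bond returns, term premia and hedging gains are all computed by comparing one day's curve with the next. The kernel ridge (KR) estimator of Filipović, Pelger, and Ye (2023), henceforth FPY, is well suited to this use, because each estimated discount bond is a portfolio of traded bonds and cash. However, these portfolios are chosen anew on every date, and nothing in the estimation problem links one date to the next.

We ask how much of the FPY objective must be given up so that a dealer who quotes the estimated curve cannot be arbitraged overnight. The worst-case answer is a factor of nine, measured against the largest optimal value seen so far. The upper bound assumes a bond calendar known in advance, bonds that stay in the sample with weights that do not fall quickly, and an overnight rate below a threshold. With the baseline parameters of FPY and a three-month bill in the sample, that threshold exceeds 75% per year.

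Our estimator adds one basis function to the KR curve, namely the posterior covariance between the curve and its slope at maturity zero. This one degree of freedom is enough to remove the arbitrage. The difficulty is to keep its coefficient bounded, because every day passes on a constraint to the next. The obvious method, which uses yesterday's forward prices as today's prior, fails to do so uniformly. We instead choose the quantity that is carried forward by a backward recursion through the calendar.

The literature on dynamic consistency asks whether a family of curves can support an arbitrage-free model; see Björk and Christensen (1999) and Filipović (1999). That static smoothing need not pass this test is known (Filipović and Willems, 2018; Celary, Krühner, and Eksi, 2025). The closest work is Celary, Eksi-Altay, Filipović, and Krühner (2026). They show that, apart from degenerate cases, only the analytic kernels $\mathrm e^{b(x+y)}(c\,\mathrm e^{axy}+1-c)$ are invariant under the continuous-time risk-neutral drift on every grid. They leave open whether consistency in discrete time can be combined with a smoothness reward. Under the above assumptions we show that it can, for the FPY reward itself, and we find the exact worst-case cost.

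Other arbitrage-free constructions enlarge a spline space (Wu and Jarrow, 2024), interpolate within a stochastic model (Schlögl, 2002; Davis and Mataix-Pastor, 2009), or recalibrate a model consistently (Richter and Teichmann, 2017). Pennanen and Taoum (2025) note that additional randomness can remove arbitrage in discrete time, but then the curve is no longer a function of bond prices. We know of no earlier bound on the loss relative to the static optimum. Our criterion is in the spirit of the competitive analysis of Sleator and Tarjan (1985).

Section 2 states the problem, the estimator and the lower bounds. Section 3 discusses their implications, and Section 4 concludes. Proofs are in the appendix.

## 2 Estimating the Discount Curve over Time

### 2.1 Estimation Problem

Fix $\alpha>0$, $\delta\in[0,1)$ and $\lambda>0$. As in FPY, let $\mathcal H$ be the Hilbert space of twice weakly differentiable $h:[0,\infty)\to\mathbb R$ with $h(0)=0$, $h'(\infty)=0$ and finite norm

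$$\|h\|^2=\int_0^\infty\big(\delta h'(x)^2+(1-\delta)h''(x)^2\big)\mathrm e^{\alpha x}dx .$$

Its reproducing kernel $k$ is bounded and given in FPY, (14)–(15). Discount curves are $g=1+h\in\mathcal G=1+\mathcal H$, with $\|g\|=\|h\|$.

A *calendar* consists of a time step $\Delta\in(0,1]$, dates $t=0,\dots,T$, and finitely many bonds. Bond $i$ pays $c_i(s)\ge0$ at time $s\Delta$, for finitely many integers $s$. The sample $I_t$ on date $t$ is non-empty. A bond may enter it on any date, and it leaves on the date of its last payment. Its weights $\omega_{t,i}\in(0,\infty]$ are part of the calendar and satisfy

$$\omega_{t+1,i}\ge \mathrm e^{-\alpha\Delta}\omega_{t,i}. \tag{1}$$

Inverse squared dollar durations satisfy (1) when computed at a fixed reference yield of at most $\alpha/2$. An infinite weight means exact pricing. We assume that exactly priced bonds have linearly independent remaining cash flows.

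Write $C_{t,i}\,g=\sum_{j\ge1}c_i(t+j)g(j\Delta)$, and let $C_t^*$ be the adjoint of $C_t:\mathcal H\to\mathbb R^{I_t}$. Given prices $P_t\in\mathbb R^{I_t}$, the FPY objective is

$$\Phi_t(g)=\sum_{i\in I_t}\omega_{t,i}(P_{t,i}-C_{t,i}\,g)^2+\lambda\|g\|^2 .$$

By FPY, Theorem A.1, its minimum $\Phi_t^*$ over $\mathcal G$ is attained at the KR curve

$$\hat g_t=1+C_t^*\Sigma_t^{-1}(P_t-C_t1),\qquad \Sigma_t=C_tC_t^*+\Lambda_t,\qquad \Lambda_t=\operatorname{diag}(\lambda/\omega_{t,i}). \tag{2}$$

We consider all estimators that share the portfolio property of (2). A *rule* returns

$$g_t=a_t+W_tP_t,\qquad a_t\in\mathcal G,\quad W_t:\mathbb R^{I_t}\to\mathcal H\ \text{linear},$$

where $a_t$ and $W_t$ may depend in any way on the calendar and on earlier prices. The rule is *memoryless* if they depend on the calendar only. Its overnight rate and forward discount curve are

$$r_t=-\Delta^{-1}\log g_t(\Delta),\qquad \tilde g_t(x)=g_t(\Delta+x)/g_t(\Delta).$$

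If $g_t(\Delta)\le0$, we set $r_t=\infty$ and stop the rule after date $t$.

A finite portfolio of discount bonds costs $\sum_l\pi_l\,g_t(\Delta+y_l)$ on date $t$ and is worth $\sum_l\pi_l\,g_{t+1}(y_l)$ on the next date, where $y_l\ge0$. It is an *arbitrage* if it costs nothing and its next value is non-negative for all $P_{t+1}\in\mathbb R^{I_{t+1}}$ and positive for some. A rule is *arbitrage-free* if there is no arbitrage on any date $t<T$ with $r_t<\infty$, after any price history.

**Lemma 1**
*Let $r_t<\infty$. There is no arbitrage on date $t$ if and only if $\tilde g_t=a_{t+1}+W_{t+1}F_{t+1}$ for some vector $F_{t+1}$.*

In that case $g_t(\Delta+x)=\mathrm e^{-r_t\Delta}\,\mathbb E_t[g_{t+1}(x)]$ for all $x$, under every distribution of $P_{t+1}$ with conditional mean $F_{t+1}$. This pricing identity requires no model for volatility.

**Theorem 1 (Arbitrage in the KR curves)**
*On each date $t<T$, the KR rule admits an arbitrage for all $P_t$ outside an affine hyperplane that satisfy $\hat g_t(\Delta)>0$. The portfolio can be chosen to be worth one on date $t+1$, for all prices and weights of that date.*

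The cause is a boundary condition. Tomorrow's KR curve has zero curvature at maturity zero, whereas today's generically has non-zero curvature at maturity $\Delta$.

### 2.2 General Solution

Let $\rho^2=\delta/(1-\delta)$, and let $\ell_1\le0<\ell_2$ be the roots of $\ell^2-\alpha\ell-\rho^2$. The function

$$\zeta(x)=\frac{1-\mathrm e^{-\ell_2x}}{(1-\delta)\ell_2^2}$$

satisfies $\langle\zeta,h\rangle=-\int_0^\infty(h'(x)\mathrm e^{\ell_1x})'dx=h'(0)$. Define

$$\zeta_t=\zeta-C_t^*\Sigma_t^{-1}C_t\zeta,\qquad v_t=\zeta_t'(0).$$

In the Bayesian view of FPY, $\zeta_t(x)$ is the posterior covariance of $g(x)$ with $g'(0)$, and $v_t$ is the posterior variance of the short rate.

**States.** We treat a curve and its scaled pricing errors as one vector $z=(h,\epsilon)\in\mathcal H\oplus\mathbb R^{I_t}$. Set

$$A_tz=C_th+\Lambda_t^{1/2}\epsilon,\qquad U_t=\operatorname{Ran}A_t^*,\qquad \hat z_t=A_t^*\Sigma_t^{-1}(P_t-C_t1)\in U_t .$$

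Then $A_tA_t^*=\Sigma_t$, the first component of $\hat z_t$ is $\hat g_t-1$, and $\Phi_t^*=\lambda\|\hat z_t\|^2$.

The orthogonal projection of $(\zeta,0)$ on $\ker A_t$ has first component $\zeta_t$ and squared norm $v_t$. It is non-zero, since some $h$ supported in $[0,\Delta]$ has $h'(0)\ne0$. Let $\phi_t$ be this projection normalized to unit length, and put $E_t=U_t\oplus\mathbb R\phi_t$.

We move states to the next date by $R_t(h,\epsilon)=(Sh,\tilde\epsilon)$, where $Sh=h(\Delta+\cdot)-h(\Delta)$. Here $\tilde\epsilon_i=0$ for entering bonds, and for continuing bonds

$$\tilde\epsilon_i=\mathrm e^{-\alpha\Delta}\sigma_i\epsilon_i,\qquad \sigma_i=(\Lambda_{t+1,i}/\Lambda_{t,i})^{1/2},\qquad 0/0:=0 .$$

**Backward pass.** Let $\theta_*=\arcsin(1/\sqrt3)$ and $n_T=\phi_T$. Given $n_{t+1}$, define $m_t\in E_t$ by $\langle m_t,z\rangle=\langle n_{t+1},R_tz\rangle$ for $z\in E_t$. Write

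$$m_t=\|m_t\|\,(\pm\cos\theta\,\phi_t+\sin\theta\,u)$$

with a unit vector $u\in U_t$ and $\theta\in[0,\pi/2]$, taking $\theta=0$ if $m_t=0$. With the same sign, set

$$n_t=\pm\cos(\theta\wedge\theta_*)\,\phi_t+\sin(\theta\wedge\theta_*)\,u . \tag{3}$$

Thus the direction is moved only as far as needed to keep it within about $35^\circ$ of the axis $\phi_t$. This is a time-reversed, spherical version of the catching-up scheme of Moreau (1977). It uses no prices.

**Forward pass.** Start with $\eta_0=0$, and on date $t$ set

$$\xi_t=\frac{\eta_t-\langle n_t,\hat z_t\rangle}{\langle n_t,\phi_t\rangle},\qquad g_t=\hat g_t+\frac{\xi_t}{\sqrt{v_t}}\,\zeta_t,\qquad \eta_{t+1}=\mathrm e^{r_t\Delta}\langle m_t,\hat z_t+\xi_t\phi_t\rangle . \tag{4}$$

Past prices enter only through the number $\eta_t$.

**Theorem 2 (Arbitrage-free kernel ridge estimator)**
*For every calendar, (4) is an arbitrage-free rule. Let*

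$$\bar r_t=\frac\alpha2+\frac1{12v_{t+1}+3\Delta}.$$

*For every price history, and every date on which the rule is defined,*

$$\Phi_t(g_t)\le\Phi_t^*+8\max_{s\le t}\Big\{\Phi_s^*\exp\Big(2\Delta\sum_{j=s}^{t-1}(r_j-\bar r_j)\Big)\Big\}. \tag{5}$$

*In particular, if $r_s\le\bar r_s$ for all $s<t$, then*

$$\Phi_t(g_t)\le9\max_{s\le t}\Phi_s^* . \tag{6}$$

Prices may jump arbitrarily between dates, and the constant does not depend on the horizon or on the conditioning of the cash flows. If all bonds are priced exactly, (6) says that $\|g_t\|\le3\max_{s\le t}\|\hat g_s\|$.

### 2.3 Lower Bounds

Say that a rule *attains the factor $\kappa$* on a calendar if $\Phi_t(g_t)\le\kappa\max_{s\le t}\Phi_s^*$ whenever $r_s\le\alpha/2$ for all $s<t$ and each of $P_0,\dots,P_t$ is generated without error by a strictly positive curve in $\mathcal G$. For $\kappa=9$, this asks for less than Theorem 2 delivers.

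**Theorem 3 (Optimality)**
*Fix $\alpha>0$, $\delta\in[0,1)$ and $\lambda>0$.*

(i) *For every $\kappa<9$ there is a calendar with three exactly priced bonds on which no arbitrage-free rule attains $\kappa$.*

(ii) *For every $\kappa<\infty$ there is a calendar with two exactly priced zero-coupon bonds on which no memoryless arbitrage-free rule attains $\kappa$.*

(iii) *The rule $g_0=\hat g_0$, $g_{t+1}=\tilde g_t+C_{t+1}^*\Sigma_{t+1}^{-1}(P_{t+1}-C_{t+1}\tilde g_t)$ is arbitrage-free. For every $\kappa<\infty$ there is a calendar with three exactly priced bonds on which it does not attain $\kappa$.*

By part (i), no amount of additional memory improves the worst case of (4). Part (ii) covers kernel ridge regression with any kernel and any fixed prior, so a change of kernel cannot replace the memory variable. Part (iii) concerns the suggestion in FPY, Section 2.5, to use the previous curve as prior, here rolled forward so as to exclude arbitrage.

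These are worst-case statements. All three calendars have a small time step, and the bonds in (i) and (iii) have rapidly oscillating coupons.

## 3 Economic Implications

**Size of the threshold.** The number $v_t$ is the maximum of $h'(0)^2$ over unit vectors $(h,\epsilon)\in\ker A_t$. If bond $i$ is a bill with unit face value and maturity $x$, such vectors satisfy

$$xh'(0)=-\Lambda_{t,i}^{1/2}\epsilon_i-\int_0^x(x-y)h''(y)\,dy .$$

Hence $v_t\le x/(3(1-\delta))+\Lambda_{t,i}/x^2$. Take the FPY baseline $\alpha=0.05$, $\delta=0$, $\lambda=1/(365\cdot30)$, with daily steps and weight $1/(300x^2)$. Then a bill with $x\le1/4$ gives $v_t\le0.111$, and the threshold exceeds $0.75$.

**Distance to the KR curve.** Let $k_t^{\rm post}$ be the posterior kernel of FPY, Theorem 4. Then $k_t^{\rm post}(x,x)$ is the squared norm of the projection of $(k(\cdot,x),0)$ on $\ker A_t$. Under the condition of (6), the bound on $\xi_t$ in Appendix A.2 therefore gives

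$$|g_t(x)-\hat g_t(x)|^2\le 8\,k_t^{\rm post}(x,x)\max_{s\le t}\Phi_s^*/\lambda .$$

The correction is small wherever the data determine the curve well.

**Replication.** Suppose all bonds are priced exactly and none enters on date $t+1$. Then $F_{t+1}=C_{t+1}\tilde g_t$, and Lemma 1 gives

$$g_{t+1}(x)-\mathrm e^{r_t\Delta}g_t(\Delta+x)=\sum_{i\in I_{t+1}}W_{t+1,i}(x)\big(P_{t+1,i}+c_i(t+1)-\mathrm e^{r_t\Delta}P_{t,i}\big).$$

Every estimated excess return is thus earned by a self-financing position in traded bonds, funded at the curve's own overnight rate.

**Revisions of the calendar.** Suppose the calendar for dates after $t$ is revised once $g_t$ has been published. We can rerun the backward pass and replace Lemma 3 in that one step by $|\langle m_t,z_t\rangle|\le\|m_t\|\|z_t\|$. In later bounds (5), the terms with $s\le t$ are then multiplied by three.

## 4 Conclusion

Under the assumptions of Theorem 2, one additional basis function and one memory variable make the FPY curve arbitrage-free between consecutive dates. The worst-case cost is exactly a factor of nine, and it is unbounded without memory.

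Our upper bound does not cover weights that depend on current prices, or filters that remove bonds before maturity, such as the 90-day filter in FPY. Like KR, the estimator does not enforce positivity of the curve. We have not measured the arbitrage or the correction on market data.

## A Theory

We use two properties of the kernel. First, with $w(x)=\mathrm e^{\alpha x}$, the function $\psi=k(\cdot,y)$ is $C^2$ and, by FPY, Lemmas 3 and 6, solves

$$\delta w\psi'-(1-\delta)(w\psi'')'=1_{[0,y]}. \tag{7}$$

Second, differentiating FPY, (14)–(15), gives for $x\le y$

$$\partial_x^2k(x,y)=\begin{cases}-x\mathrm e^{-\alpha x},&\delta=0,\\[4pt] \dfrac\alpha\delta\big(\mathrm e^{-\ell_2x}-\mathrm e^{-\alpha x}\big)+\dfrac{\ell_1^2\,\mathrm e^{-\ell_2y}}{\delta(\ell_2-\ell_1)}\big(\mathrm e^{-\ell_2x}-\mathrm e^{-\ell_1x}\big),&\delta>0.\end{cases} \tag{8}$$

This vanishes at $x=0$. It is negative for $0<x\le y$, since $\ell_1<0<\alpha<\ell_2$ when $\delta>0$.

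### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Identify a portfolio with the functional $\pi(g)=\sum_l\pi_lg(y_l)$, and drop the index $t+1$. Zero cost means $\pi(\tilde g_t)=0$. If $\tilde g_t=a+WF$, the next value of such a portfolio is $\pi(W(P-F))$. This is either identically zero or takes both signs.

Otherwise $a-\tilde g_t$ lies outside the finite-dimensional space $V=\operatorname{Ran}W$. Point evaluations span the dual of any finite-dimensional space of functions, so some $\pi$ vanishes on $V$ and has $\pi(a-\tilde g_t)=1$. Adding a multiple of the evaluation at zero preserves both properties and achieves $\pi(\tilde g_t)=0$. This portfolio costs nothing and is worth one on all of $a+V$. ∎

*Proof of Theorem 1.* For all prices and weights, $\hat g_{t+1}\in1+V$, where $V$ is spanned by the functions $k(\cdot,j\Delta)$ up to the longest maturity. By (8), all these curves have zero second derivative at zero. By the preceding proof, it suffices that $\hat g_t''(\Delta)\ne0$. With $q=\Sigma_t^{-1}(P_t-C_t1)$,

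$$\hat g_t''(\Delta)=\sum_iq_i\sum_{j\ge1}c_i(t+j)\,\partial_x^2k(\Delta,j\Delta).$$

Each inner sum is negative, so this is a non-constant affine function of $P_t$. ∎

### A.2 Proof of Theorem 2

The first lemma shows that one additional dimension suffices, and that the passage of time contracts it.

**Lemma 2**
*We have $R_tE_t\subseteq E_{t+1}$, and for $z\in E_t$,*

$$\|R_tz\|^2+\frac{\Delta}{4v_{t+1}}\langle R_tz,\phi_{t+1}\rangle^2\le\mathrm e^{-\alpha\Delta}\|z\|^2 . \tag{9}$$

*Consequently $\|m_t\|\le\mathrm e^{-\bar r_t\Delta}$.*

*Proof.* Since $E_t=U_t+\mathbb R(\zeta,0)$, we have

$$E_t^\perp=\{(\psi,\gamma):A_t(\psi,\gamma)=0,\ \psi'(0)=0\}.$$

Let $(\psi,\gamma)\in E_{t+1}^\perp$. Define $\psi^+(x)=\psi(x-\Delta)$ for $x\ge\Delta$, and zero otherwise. Then $\psi^+\in\mathcal H$, because $\psi(0)=\psi'(0)=0$. Put $\gamma_i^+=\sigma_i\gamma_i$ for continuing bonds and $\gamma_i^+=0$ for maturing bonds.

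For a continuing bond, the $i$-th entry of $A_t(\psi^+,\gamma^+)$ is $C_{t+1,i}\psi+\Lambda_{t+1,i}^{1/2}\gamma_i=0$. For a maturing bond it is $c_i(t+1)\psi(0)=0$. Hence $(\psi^+,\gamma^+)\in E_t^\perp$. A change of variables gives, for $z\in E_t$,

$$\langle R_tz,(\psi,\gamma)\rangle=\mathrm e^{-\alpha\Delta}\langle z,(\psi^+,\gamma^+)\rangle=0 .$$

This proves the inclusion.

Now let $z=(h,\epsilon)\in E_t$, and let $\mathcal E$ be the contribution of $[0,\Delta]$ to $\|h\|^2$. By (1),

$$\|R_tz\|^2\le\mathrm e^{-\alpha\Delta}(\|z\|^2-\mathcal E).$$

Put $\xi=\langle R_tz,\phi_{t+1}\rangle$ and $v=v_{t+1}$. Then $R_tz-\xi v^{-1/2}(\zeta,0)\in U_{t+1}$. By (8), the first component of this vector has zero second derivative at zero. Therefore

$$h''(\Delta)=\xi v^{-1/2}\zeta''(0)=-\frac{\xi}{(1-\delta)\sqrt v}.$$

The function $h$ is a linear combination of the $k(\cdot,j\Delta)$ and of $\zeta$, which solves the homogeneous version of (7). Hence

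$$l(x)=w(x)h''(x)+\rho^2\int_x^\Delta w(y)h'(y)\,dy$$

is affine on $[0,\Delta]$. Every affine function satisfies $\|l\|_2^2\ge\Delta\,l(\Delta)^2/4$ in $L^2(0,\Delta)$. On the other hand, as $\Delta\le1$,

$$\|l\|_2^2\le\big(\|wh''\|_2+\rho^2\|wh'\|_2\big)^2\le(1+\rho^2)\big(\|wh''\|_2^2+\rho^2\|wh'\|_2^2\big)\le\frac{\mathrm e^{\alpha\Delta}\mathcal E}{(1-\delta)^2}.$$

Since $l(\Delta)=\mathrm e^{\alpha\Delta}h''(\Delta)$, we obtain $\mathcal E\ge\mathrm e^{\alpha\Delta}\Delta\xi^2/(4v)$, which proves (9).

Finally, $n_{t+1}$ is a unit vector with $\langle n_{t+1},\phi_{t+1}\rangle^2\ge2/3$. With $a=\Delta/(4v)$, the Cauchy–Schwarz inequality and (9) give

$$\langle n_{t+1},R_tz\rangle^2\le\Big(\frac13+\frac{2}{3(1+a)}\Big)\big(\|R_tz\|^2+a\xi^2\big)\le\Big(1-\frac{2\Delta}{12v+3\Delta}\Big)\mathrm e^{-\alpha\Delta}\|z\|^2 .$$

The right side is at most $\mathrm e^{-2\bar r_t\Delta}\|z\|^2$. ∎

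The second lemma shows that the rotation in (3) costs nothing.

**Lemma 3**
*Let $z=\hat z+\xi\phi_t$ with $\hat z\in U_t$. If $\|\hat z\|\le b$ and $|\langle n_t,z\rangle|\le\sqrt3\,b$, then $\xi^2\le8b^2$. If $t<T$, then also $|\langle m_t,z\rangle|\le\sqrt3\,b\,\|m_t\|$.*

*Proof.* By (3),

$$|\xi|\le\frac{\sqrt3+\sin\theta_*}{\cos\theta_*}\,b=2\sqrt2\,b .$$

If $\theta\le\theta_*$, then $m_t=\|m_t\|n_t$, and the second claim is immediate. Otherwise

$$\frac{m_t}{\|m_t\|}=\frac{\cos\theta}{\cos\theta_*}\,n_t+\frac{\sin(\theta-\theta_*)}{\cos\theta_*}\,u ,$$

with non-negative coefficients. Using $|\langle u,z\rangle|\le b$ and $\sqrt3=1/\sin\theta_*$, we find

$$\frac{|\langle m_t,z\rangle|}{\|m_t\|}\le b\,\frac{\cos\theta+\sin\theta_*\sin(\theta-\theta_*)}{\sin\theta_*\cos\theta_*}=b\,\frac{\cos(\theta-\theta_*)}{\sin\theta_*}\le\sqrt3\,b .\qquad∎$$

*Proof of Theorem 2.* Given $\eta_t$, the curve (4) is affine in $P_t$, so it defines a rule. The state $z_t=\hat z_t+\xi_t\phi_t$ is the unique element of $E_t$ with

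$$A_tz_t=P_t-C_t1,\qquad\langle n_t,z_t\rangle=\eta_t . \tag{10}$$

Its first component is $g_t-1$.

Let $\tilde z=\mathrm e^{r_t\Delta}R_tz_t$. It lies in $E_{t+1}$ by Lemma 2, its first component is $\tilde g_t-1$, and $\langle n_{t+1},\tilde z\rangle=\eta_{t+1}$. At the prices $F_{t+1}=C_{t+1}1+A_{t+1}\tilde z$, uniqueness in (10) gives $z_{t+1}=\tilde z$. By Lemma 1, the rule is arbitrage-free.

Define $b_0=\|\hat z_0\|$ and $b_{t+1}=\max\{\|\hat z_{t+1}\|,\ \mathrm e^{(r_t-\bar r_t)\Delta}b_t\}$. If $|\eta_t|\le\sqrt3\,b_t$, then Lemmas 2 and 3 give

$$|\eta_{t+1}|\le\sqrt3\,\mathrm e^{(r_t-\bar r_t)\Delta}b_t\le\sqrt3\,b_{t+1}.$$

As $\eta_0=0$, induction and Lemma 3 show that $\xi_t^2\le8b_t^2$ on every date. By (10),

$$\Phi_t(g_t)\le\lambda\|z_t\|^2=\Phi_t^*+\lambda\xi_t^2\le\Phi_t^*+8\lambda b_t^2 .$$

Unrolling the recursion for $b_t$ gives (5). ∎

### A.3 Proof of Theorem 3

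We may assume $\kappa\ge1$. Fix smooth, compactly supported $\psi_1,\psi_2\in\mathcal H$ with $\psi_1(x)=x$ and $\psi_2(x)=0$ on $[0,1/4]$, and with $\psi_1(1)=0$ and $\psi_2(1)=1$.

All weights below are infinite. After a history of the kind specified in Section 2.3, a rule that attains $\kappa$ has a finite objective on an open set of current prices. It prices exactly on that set, and hence, being affine, for all current prices.

#### A.3.1 Part (ii)

Let $T=1$ and $\Delta=1/N$ with $N\ge4$. Take zero-coupon bonds that pay one on dates $1$ and $N$. Suppose a memoryless arbitrage-free rule attains $\kappa$.

If all prices equal one, then $\Phi_0^*=\Phi_1^*=0$, so $g_0=g_1=1$. As the rule has no memory, $P_1=1$ yields $g_1=1$ after every history.

Now let $P_0=(1-\varepsilon,1-\varepsilon)$. For small $\varepsilon>0$, these prices are generated by the positive curve $1-\varepsilon(\psi_1/\Delta+\psi_2)$, so

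$$\Phi_0^*\le\lambda\varepsilon^2(\|\psi_1\|+\|\psi_2\|)^2/\Delta^2 .$$

Exact pricing gives $F_1=C_1\tilde g_0=1$ in Lemma 1. Hence $\tilde g_0=1$, and so $g_0'(\Delta)=0$. It follows that $\varepsilon=\int_0^\Delta xg_0''(x)\,dx$, and therefore

$$\Phi_0(g_0)\ge3\lambda(1-\delta)\varepsilon^2/\Delta^3 .$$

For small $\Delta$ this exceeds $\kappa\Phi_0^*$. ∎

#### A.3.2 Parts (i) and (iii)

The rule in (iii) is arbitrage-free by Lemma 1, with $F_{t+1}=C_{t+1}\tilde g_t$. For the lower bounds, we build a market in which prices reveal one rotating coordinate of a two-dimensional component of the curvature.

**Step 1: the calendar.** Fix integers $p\ge8$ and $T\ge1$, and set

$$\vartheta=2\pi/p,\qquad \chi=2(1-\cos\vartheta)/\vartheta^2\in[1-\vartheta^2/12,\,1].$$

Let $\Delta=L^{-2}$, where $L\to\infty$ along multiples of $p$. In Steps 1–4, all limits and order symbols refer to $L$. Define

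$$d(s)=(\cos\vartheta s,\sin\vartheta s),\qquad d^\perp(s)=(-\sin\vartheta s,\cos\vartheta s),\qquad \bar d(s)=d(s)1_{\{s\le L\}},$$

$$(q_1(s),q_2(s))=\bar d(s+1)-2\bar d(s)+\bar d(s-1),\qquad q_0(s)=0 .$$

Bond $i\in\{0,1,2\}$ is in the sample from date $0$. It pays the coupon $\Delta(4+q_i(s))\ge0$ on dates $s=1,\dots,L+1$, and one on date $L^2$. For $s<L$ we have $(q_1,q_2)=(2\cos\vartheta-2)d$. Hence, for large $L$, the remaining cash flows are linearly independent on all dates $t\le T$.

Fix $B>0$ such that $\|h\|\le2B$ implies $\sup|h|<1$, and put

$$\nu=B\Big(\frac{L\Delta^3}{2(1-\delta)}\Big)^{1/2},\qquad\text{so that}\quad \nu/\Delta\to0 .$$

For $h\in\mathcal H$, let $D_jh=h((j+1)\Delta)-2h(j\Delta)+h((j-1)\Delta)$, and define

$$X_t(h)=\frac1\nu\sum_{j\ge1}\bar d(t+j)D_jh,\qquad Y_t(h)=\frac{(C_{t,1}h-C_{t,0}h,\ C_{t,2}h-C_{t,0}h)}{\nu\Delta}.$$

Summation by parts and $D_j(Sh)=D_{j+1}h$ give

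$$Y_t(h)=X_t(h)+d(t)\frac{h(\Delta)}\nu,\qquad X_{t+1}(Sh)=X_t(h)-d(t+1)\frac{D_1h}\nu . \tag{11}$$

We have $D_jh=\Delta\int\tau_jh''$, where $\tau_j$ is the hat function of height one on $[(j-1)\Delta,(j+1)\Delta]$. Hence $\sum_j(D_jh)^2\le\Delta^3\|h\|^2/(1-\delta)$. Also, $\sum_{s=1}^L\langle y,d(s)\rangle^2=L/2$ for every unit vector $y$. Therefore

$$|X_t(h)|\le\|h\|/B,\qquad |D_1h|/\nu\le\sqrt{2/L}\,\|h\|/B . \tag{12}$$

**Step 2: the test curve.** Define $h^\circ\in\mathcal H$ by $h^\circ(0)=(h^\circ)'(0)=0$ and

$$(h^\circ)''(x)=\frac{2\nu}{\chi L\Delta^2}\sin(\vartheta x/\Delta)\,1_{[0,L\Delta]}(x).$$

Its slope vanishes beyond $L\Delta$, and $D_jh^\circ=(2\nu/L)\sin\vartheta j$ for $j<L$. Since $\langle d(t+j),d^\perp(t)\rangle=\sin\vartheta j$ and $L\Delta\to0$, direct computation gives

$$\|h^\circ\|\to B/\chi<2B,\qquad \sup|h^\circ|=O(\nu),\qquad\langle X_t(h^\circ),d^\perp(t)\rangle\to1 . \tag{13}$$

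In particular, $Y_t(h^\circ)=O(1)$ and $C_{t,0}h^\circ=O(\nu)$.

*Claim.* If functions $h=h_L$ satisfy $C_{t,0}h\to0$, $Y_t(h)=O(1)$ and $\langle Y_t(h),d^\perp(t)\rangle\to0$, then $C_th=C_t\check h$ for some $\check h$ with $\|\check h\|\to0$.

Indeed, for large $L$ we have $Y_t(\psi_1)=d(t)\Delta/\nu$ and $Y_t(\psi_2)=0$, while $C_{t,0}\psi_1=O(1)$ and $C_{t,0}\psi_2\to1$. Take $\check h=\mu_0h^\circ+\mu_1\psi_1+\mu_2\psi_2$. Match successively the $d^\perp(t)$-coordinate of $Y_t$, its $d(t)$-coordinate, and $C_{t,0}$. This gives $\mu_0=o(1)$, $\mu_1=O(\nu/\Delta)$ and $\mu_2=o(1)$.

**Step 3: the response of a rule.** Suppose that for each large $L$ some arbitrage-free rule attains $\kappa$. Give it the prices $C_s(1+h^\circ)$ on dates $s<t$, and let $1+H_t(h)$ be its response to $P_t=C_t(1+h)$. The map $H_t$ is affine and depends on $h$ only through $C_th$.

Assume inductively that $r_s\to0$ for $s<t$. Then, for large $L$, we have $C_tH_t(h)=C_th$ for all $h$, and $\|H_t(h)\|\le\sqrt\kappa\,\|h^\circ\|$ whenever $\|h\|\le\|h^\circ\|$. In particular, the linear part of $H_t$ has norm at most $\sqrt\kappa$.

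Put $h_t^\pm=H_t(\pm h^\circ)$. Since $Y_t(h_t^+)=Y_t(h^\circ)$, equations (11) and (12) imply $h_t^+(\Delta)=O(\nu)$. The curve $1+h_t^+$ therefore has $r_t=O(\nu/\Delta)\to0$, which continues the induction.

By (11)–(13), we can pass to a subsequence along which, for all $t\le T$,

$$X_t(h_t^\pm)\to\pm d^\perp(t)+\xi_t^\pm d(t),\qquad 1+(\xi_t^\pm)^2\le\kappa/\chi^2 . \tag{14}$$

**Step 4: absence of arbitrage.** Let $t<T$ and $f=\tilde g_t-1=\mathrm e^{r_t\Delta}Sh_t^+$. By Lemma 1 and surjectivity of $C_{t+1}$, the function $f$ is a value of $H_{t+1}$. Exact pricing then gives $f=H_{t+1}(f)$. By (11) and (12),

$$X_{t+1}(f)\to d^\perp(t)+\xi_t^+d(t)=u\,d^\perp(t+1)+(\sin\vartheta+\xi_t^+\cos\vartheta)\,d(t+1),$$

where $u=\cos\vartheta-\xi_t^+\sin\vartheta$. Moreover,

$$f(\Delta)=\mathrm e^{r_t\Delta}\big(h_t^+(\Delta)+D_1h_t^+\big)=O(\nu),\qquad C_{t+1,0}f=\mathrm e^{r_t\Delta}\big(C_{t,0}h^\circ-h_t^+(\Delta)\,C_{t,0}1\big)=O(\nu).$$

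So the Claim applies to $f-uh^\circ$ on date $t+1$. It follows that, in $\mathcal H$,

$$f=H_{t+1}(uh^\circ)+o(1)=\tfrac{1+u}2\,h_{t+1}^++\tfrac{1-u}2\,h_{t+1}^-+o(1).$$

Applying $X_{t+1}$ and taking the $d(t+1)$-coordinate yields

$$\xi_{t+1}^+=\sin\vartheta+\xi_t^+\cos\vartheta+\tfrac12\big(1-\cos\vartheta+\xi_t^+\sin\vartheta\big)\big(\xi_{t+1}^+-\xi_{t+1}^-\big). \tag{15}$$

**Step 5: the contradiction.** If (i) or (iii) fails for $\kappa$, then for every $p$ and $T$ there are numbers $\xi_t^\pm$ that satisfy (15) and the bound in (14). We now let $\vartheta\to0$, with implied constants that depend only on $\kappa$.

By (15), $\xi_{t+1}^+-\xi_t^+=O(\vartheta)$. Substituting this back gives

$$\xi_{t+1}^+-\xi_t^+=\vartheta\Big(1+\tfrac12\,\xi_{t+1}^+\big(\xi_{t+1}^+-\xi_{t+1}^-\big)\Big)+O(\vartheta^2). \tag{16}$$

For (i), use $x(x-y)\ge-y^2/4$ and $(\xi_{t+1}^-)^2\le\kappa-1+O(\vartheta^2)$. Then

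$$\xi_{t+1}^+-\xi_t^+\ge\vartheta\,\frac{9-\kappa}8-O(\vartheta^2).$$

For (iii), the linear part of $H_t$ is the orthogonal projection $C_t^*\Sigma_t^{-1}C_t$, so $\|h_t^+-h_t^-\|\le2\|h^\circ\|$. By (12) and (14), $4+(\xi_t^+-\xi_t^-)^2\le4/\chi^2$. Hence $\xi_t^+-\xi_t^-=O(\vartheta)$, and the right side of (16) equals $\vartheta+O(\vartheta^2)$.

In both cases we can fix $p$ so large that every increment of $\xi_t^+$ exceeds a positive constant independent of $t$ and $T$. For large $T$, this contradicts the bound in (14). ∎
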